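# The Price of Finite Memory in Online Control: Tight Bounds without a Stability Margin

Claude

*Autonomous unpublished manuscript*

## Abstract

Goel, Agarwal, Singh and Hazan obtained low regret and the optimal competitive ratio together by approximating the optimal competitive policy with a disturbance-action control (DAC) policy. Their approximation assumes that this policy has a stability margin. We determine how well DAC policies of memory $H$ can do when no margin is assumed.

For fixed quadratic costs, they match every stable or marginally stable linear policy with $d$ states, on every disturbance sequence, up to $O(d^2/H)$ per step. If the policy has gain $\Lambda$, the gap is also $O(d\log(\Lambda H)/H)$. A scalar system gives the lower bound $\Omega(\min\{1,\,d\min\{d,\log\Lambda\}/H\})$. The optimal competitive policy can itself be a worst case: in a rapidly decaying system with two states, it beats the best DAC policy in hindsight by $\Omega(1/H)$ per step. The upper bound yields a polynomial-time algorithm with regret $\tilde O(\sqrt{dT})$ against all of these policies, with only polylogarithmic dependence on their gain.

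## 1 Introduction

Online control has two standard performance measures. Regret compares the learner with the best policy in a class, and the competitive ratio compares it with the best control sequence. Goel, Agarwal, Singh and Hazan [GASH22] connected the two through a structural result, their Theorem 6. It says that some DAC policy of logarithmic memory costs almost no more than the optimal competitive policy, on every disturbance sequence.

Their proof truncates an impulse response, so the memory must exceed the time this response takes to decay. Their Assumption 1 bounds that time. Part of this assumption concerns the *solution* of the competitive control problem, and it is not apparent that a benign system has a benign solution.

We show that it need not have one. There are systems with two states and decay rate $1/2$ whose optimal competitive policy is arbitrarily close to instability. On these systems, every DAC class with polylogarithmic memory and mixing time trails that policy by $T/\operatorname{polylog}T$.

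The structural result nevertheless survives at a polynomial rate, because it asks only for an inequality between costs. A DAC policy does not have to reproduce the slow modes of its target. It can cancel them, and imitate the offline optimum at the frequencies involved. This works for every linear policy with $d$ states and costs $O(d^2/H)$ per step. We prove that this rate is optimal, in $d$ as well as in $H$.

### 1.1 Related work

**Approximation by DAC policies.** The reduction from linear policies to DAC policies is due to [ABH+19] and was extended to dynamic controllers in [SSH20]. These results, like those of [FS20, GASH22], need memory that grows with the inverse margin of the comparator. Spectral filters compress this memory under conditions on the eigenvalues [BBDH25]. We know of no earlier DAC approximation bound that is free of the margin.

**Regret without a decay rate.** The closest recent work is [Xu26], which allows adversarial convex costs. It gives $O(\sqrt{T\log T})$ regret against an $\ell_1$ ball of disturbance responses of fixed radius, using unbounded memory. It therefore needs no margin for comparators of moderate gain. For state feedback with margin $\gamma$, it gives $O(\gamma^{-1}\sqrt T)$ regret, and logarithmic regret under strong convexity by a covering method that need not be efficient. Our costs are more special. In return, our efficient algorithm has regret only polylogarithmic in the comparator's gain.

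**Competitive control.** The competitive controller was derived in [GH21], and an explicit exactly optimal one in [SLH22]. We use the form of the offline optimum found in [GH20, FS20].

**Polynomials and prediction.** Our first multiplier uses polynomials with a prescribed zero on the circle, a problem of Halász solved in [LSV79]. The scale $d^2/H$ for $d$ such zeros is familiar from [BEK99]. Our second multiplier averages over positions in a window, as [SKLV18] does for hidden Markov models. One lower bound uses the link between spectral gaps and finite prediction error that goes back to [Ros57].

## 2 Preliminaries

The learner observes $x_t\in\mathbb R^m$, chooses $u_t\in\mathbb R^n$, and pays $c(x_t,u_t)=x_t^\top Qx_t+\|u_t\|^2$, where $0\prec Q\preceq\beta I$. A general positive definite control cost reduces to this one by rescaling $u$. The dynamics are
$$x_{t+1}=Ax_t+Bu_t+w_t,\qquad x_1=0,\qquad \|w_t\|\le W .$$

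**Assumption P.** $\|A\|,\|B\|\le\kappa$, and there are matrices $\mathbb K,L$ of norm at most $\kappa$ such that, for all $k\ge0$,
$$\|(A+B\mathbb K)^k\|\le\kappa(1-\gamma)^k,\qquad \|(A-LQ^{1/2})^k\|\le\kappa(1-\gamma)^k .$$

This is quantitative stabilizability and detectability, and it concerns only the system. The condition on $L$ follows from the filter part of Assumption 1 in [GASH22].

We write $C$ for quantities polynomial in $\kappa,\beta,1/\gamma$, and $c_0,C_0$ for positive absolute constants. All may change from line to line. None depends on the dimensions or on $\lambda_{\min}(Q)$.

The variable $z$ denotes the unit delay. For a power series $S$, let $\|S\|_\infty=\sup_{|z|<1}\|S(z)\|$, and let $\|S\|_2$ be the $\ell_2$ norm of its coefficients. For a sequence $a$, let $\|a\|_T^2=\sum_{t=1}^T\|a_t\|^2$. If $a_t=0$ for $t\le0$, causality gives
$$\|Sa\|_T\le\|S\|_\infty\|a\|_T. \tag{1}$$

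Put $v_t=(Q^{1/2}x_t,u_t)$. Every trajectory satisfies $x_{t+1}=(A-LQ^{1/2})x_t+[L\;\,B]v_t+w_t$. Hence, from any initial state,
$$\sum_{t=1}^{T+1}\|x_t\|^2\le C\big(\|x_1\|^2+\|v\|_T^2+\|w\|_T^2\big). \tag{2}$$

### 2.1 Policy classes

The class $\mathcal M_H$ consists of the DAC policies with base $\mathbb K$ and memory $H$:
$$u_t=\mathbb Kx_t+\sum_{i=1}^HM^{[i-1]}w_{t-i}.$$
The weights are unrestricted, and $w_t=0$ for $t\le0$.

A *linear policy of order $d$* is a policy whose closed loop can be written as
$$\xi_{t+1}=F\xi_t+Gw_t,\qquad (x_t,u_t)=E\xi_t,\qquad \xi_1=0\in\mathbb R^d,$$
where $F$ has spectral radius at most $1$. Its *response* is $\Phi(z)=zE(I-zF)^{-1}G$, and its *gain* is $\|\Phi\|_\infty\in[1,\infty]$.

We write $\mathcal L(d,\Lambda)$ for the policies of order $d$ and gain at most $\Lambda$. State feedback has order $m$. The class $\mathcal L(d,\infty)$ contains every stable or marginally stable closed loop with $d$ states.

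### 2.2 Performance measures

The cost of a policy is $J_T(\pi)=\|v\|_T^2$, and $OPT_T$ is the least cost of any control sequence. Both depend on $w$. Assumption P gives $OPT_T\le J_T(\mathbb K)\le CTW^2$.

Set $y_t=u_t-\mathbb Kx_t$. For fixed $w$, the sequence $v$ is an affine function of $y$. Its linear part is the causal filter
$$N(z)=\begin{bmatrix}Q^{1/2}\\ \mathbb K\end{bmatrix}z\big(I-z(A+B\mathbb K)\big)^{-1}B+\begin{bmatrix}0\\ I\end{bmatrix},\qquad\|N\|_\infty\le C .$$
If $y^*$ attains $OPT_T$, the Pythagorean theorem gives
$$J_T-OPT_T=\|N(y-y^*)\|_T^2 . \tag{3}$$

### 2.3 The optimal competitive policy

The optimal competitive ratio $\alpha^*$ is the smallest worst-case ratio of online to offline cost. It is taken over strictly causal policies and square-summable disturbances on the doubly infinite horizon.

We use one published fact [SLH22, Theorem 1]. For stabilizable $(A,B)$ and $Q\succ0$, the ratio $\alpha^*$ is attained by a linear time-invariant policy $\mathcal A$ with $2m$ internal states. Its closed loop therefore has at most $3m$ states.

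## 3 Statement of results

### 3.1 Main result

Define
$$\Delta=\Delta(d,\Lambda,H)=\min\left\{1,\ \frac{d^2}{H},\ \frac{d\log(2\Lambda H)}{H}\right\}.$$

**Theorem 1 (DAC policies match every linear policy).** Let $\mathcal C\in\mathcal L(d,\Lambda)$ with $\Lambda\le\infty$, and let $H\le T$. There is a policy $\pi\in\mathcal M_H$, with $\|M^{[i]}\|\le C\Lambda$, such that for every disturbance sequence
$$\sqrt{J_T(\pi)-OPT_T}\le\sqrt{J_T(\mathcal C)-OPT_T}+C\Delta W\sqrt T. \tag{4}$$
Consequently,
$$\min\{J_T(\pi),J_T(\mathbb K)\}\le J_T(\mathcal C)+C\Delta TW^2. \tag{5}$$

Since $\mathbb K\in\mathcal M_H$, inequality (5) bounds the cost of the best DAC policy. As a special case, we obtain the structural theorem of [GASH22] with no assumption on the competitive policy.

**Corollary 2.** For $H\le T$ there is $\pi\in\mathcal M_H$ such that, for every disturbance sequence,
$$J_T(\pi)\le J_T(\mathcal A)+C\sqrt{\alpha^*}\,\frac{m\min\{m,\log(2\alpha^*H)\}}{H}\,TW^2 .$$
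Moreover, $J_T(\mathcal A)\le\alpha^*OPT_T$ and $\mathcal A\in\mathcal L(3m,C\sqrt{\alpha^*})$.

### 3.2 Lower bounds

The first lower bound holds in a fixed scalar system, whatever the base.

**Theorem 3 (The rate is optimal).** Consider $x_{t+1}=u_t+w_t$ with cost $x^2+u^2$. Let $d\ge5$, $5\le\Lambda\le\infty$ and $H\ge1$. There is a stable policy $\mathcal C\in\mathcal L(d,\Lambda)$ with the following property. For every base $\mathbb K\in(-1,1)$ and all sufficiently large $T$, some sequence with $|w_t|\le W$ satisfies
$$\min_{\pi\in\mathcal M_H}J_T(\pi)\ge J_T(\mathcal C)+c_0\min\left\{1,\frac{d\min\{d,\log\Lambda\}}{H}\right\}TW^2 .$$

Theorems 1 and 3 agree up to a constant whenever $\Lambda\ge\min\{H,2^d\}$, and they always agree up to a factor $O(\log 2H)$. In particular, memory $\Theta(d^2/\varepsilon)$ is necessary and sufficient to match all stable policies of order $d$ within $\varepsilon W^2$ per step.

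The second lower bound shows that the comparator can be the optimal competitive policy itself.

**Theorem 4 (The competitive policy needs polynomial memory).** Let $H\ge1$ and $\gamma\in(0,1/2]$. There is a system with $m=2$, $n=1$, $\beta=1$ and $\alpha^*\le3$ that has the following properties.

1. It satisfies Assumption P with $\mathbb K=0$, $L=0$ and constants $(3,1/2)$.
2. Its optimal competitive policy $\mathcal A$ is unique among linear time-invariant policies. This policy has a closed-loop eigenvalue $-(1-\epsilon)$, where $\epsilon\asymp\sqrt{\lambda_{\min}(Q)}\asymp(H+1/\gamma)^{-1}$.
3. Let $\mathbb K$ be any base satisfying Assumption P with constants $(\kappa,\gamma)$. For every $T\ge\operatorname{poly}(H,\kappa,1/\gamma)$, some sequence with $\|w_t\|\le W$ satisfies
$$\min_{\pi\in\mathcal M_H}J_T(\pi)\ge J_T(\mathcal A)+\frac{c_0\,TW^2}{H+1/\gamma}.$$

Thus the rate $1/H$ in Corollary 2 is optimal. The margin in Assumption 1 of [GASH22] cannot be replaced by a margin of the system, even if the weights are chosen in hindsight.

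### 3.3 Best of both worlds without a margin

**Theorem 5.** Suppose the system is known, and let $d$, $\Lambda<\infty$, $T$ and $W$ be given. There is a deterministic polynomial-time algorithm such that, for every disturbance sequence,
$$J_T(\mathrm{alg})\le\inf_{\mathcal C\in\mathcal L(d,\Lambda)}J_T(\mathcal C)+R_T,\qquad R_T=CW^2\sqrt{mn\,dT}\,\log^2(2\Lambda T).$$
If $d\ge3m$ and $\Lambda\ge C\sqrt{\alpha^*}$, it also satisfies $J_T(\mathrm{alg})\le\alpha^*OPT_T+R_T$.

A $(\kappa',\gamma')$-strongly stable feedback has gain at most $2\kappa'^2/\gamma'$. Theorem 5 therefore gives $\tilde O(\sqrt T)$ regret against such policies even when $\gamma'$ is an arbitrary inverse polynomial in $T$.

## 4 Proof of Theorem 1

We use two lemmas, proved in Appendix B. The first supplies a scalar filter that removes the long tail of a response, amplifies no frequency, and is close to $1$ at the origin.

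**Lemma 6 (Multiplier).** Let $\Phi$ be the response of a policy in $\mathcal L(d,\Lambda)$, and suppose $\Delta<1$. There are a real scalar polynomial $p$ and a real matrix polynomial $U$, both of degree at most $H$, such that
$$\|p\|_\infty\le1,\qquad 1-p(0)\le C_0\Delta,\qquad U(0)=0,\qquad\|p\Phi-U\|_\infty\le1/H .$$

The second says that the offline optimum is almost a time-invariant filter. Note that $w_T$ affects neither $OPT_T$ nor the cost $J_T$ of a strictly causal policy, so we are free to change it.

**Lemma 7 (Offline optimum).** There is a two-sided filter $Y=\sum_{k\in\mathbb Z}Y_kz^k$, independent of $w$ and $T$, with $\sum_k(1+|k|)\|Y_k\|\le C$ and the following property. Let $(x^*,u^*)$ attain $OPT_T$. Redefine $w_T=-Ax_T^*-Bu_T^*$, set $w_t=0$ outside $[1,T]$, and set $y_t^*=0$ for $t\le0$. Then $\|w\|_T^2\le CTW^2$, and
$$y_t^*=(Yw)_t+r_t\quad\text{for all }t\le T,\qquad\text{where }\sum_{t\le T}\|r_t\|\le CW .$$

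*Proof of Theorem 1.* If $\Delta=1$, take $\pi=\mathbb K$. Otherwise take $p$ and $U$ from Lemma 6, and write $1-p=\sum_{j=0}^Ha_jz^j$.

Since $\operatorname{Re}(1-p)\ge0$ on the unit circle, the formula for Fourier coefficients gives $|a_j|\le2a_0$. Also $\|1-p\|_2^2=1-2p(0)+\|p\|_2^2\le2a_0$. Therefore
$$|a_j|\le C_0\Delta,\qquad\|1-p\|_2\le C_0\sqrt\Delta. \tag{6}$$

Split $(1-p)Y=Z+Z'$, where $Z$ contains the powers $z,\dots,z^H$ and $Z'$ contains all others. For each $k$, at most $1+|k|$ indices $j\in[0,H]$ have $k+j\notin[1,H]$. By (6),
$$\sum_k\|Z'_k\|\le C_0\Delta\sum_k(1+|k|)\|Y_k\|\le C\Delta. \tag{7}$$

Let $D=[-\mathbb K\;\,I]$, so that $y^{\mathcal C}=D\Phi w$. Define $\pi$ by
$$\sum_{i=1}^HM^{[i-1]}z^i=DU(z)+Z(z).$$
Since $\|U\|_\infty\le\Lambda+1$, the weights have norm at most $C\Lambda$. Up to small errors, $\pi$ mixes $\mathcal C$ and the offline optimum with weights $p$ and $1-p$.

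Fix $w$ and modify it as in Lemma 7. At all times $t\le T$,
$$y^\pi-y^*=p\,(y^{\mathcal C}-y^*)+\mathrm{err},\qquad \mathrm{err}=D(U-p\Phi)w-Z'w-(1-p)r .$$
We bound the three terms using Lemma 6, (7), and Young's inequality with (6), respectively:
$$\|\mathrm{err}\|_T\le C\left(\frac1H+\Delta\right)W\sqrt T+C\sqrt\Delta\,W\le C\Delta W\sqrt T.$$
The last step uses $\Delta\ge1/(2H)\ge1/(2T)$.

The sequences $y^\pi$, $y^{\mathcal C}$ and $y^*$ vanish for $t\le0$, and so does $\mathrm{err}$. Because $p$ is scalar, it commutes with $N$. By (1),
$$\|N(y^\pi-y^*)\|_T\le\|p\,N(y^{\mathcal C}-y^*)\|_T+C\|\mathrm{err}\|_T\le\|N(y^{\mathcal C}-y^*)\|_T+C\Delta W\sqrt T .$$
By (3), this is (4).

If $J_T(\mathcal C)\ge J_T(\mathbb K)$, then (5) is immediate. Otherwise $J_T(\mathcal C)\le CTW^2$, and squaring (4) gives (5). ∎

*Proof of Corollary 2.* For the modified sequence of Lemma 7, the trajectory $(x^*,u^*)$ extended by zeros is feasible on the infinite horizon and costs $OPT_T$. Hence $J_T(\mathcal A)\le\alpha^*OPT_T$.

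On any square-summable sequence, $\mathcal A$ costs at most $\alpha^*$ times as much as $\mathbb K$. By (2), its gain is at most $C\sqrt{\alpha^*}$. A minimal realization of its closed loop is therefore stable, and $\mathcal A\in\mathcal L(3m,C\sqrt{\alpha^*})$. Now square (4) and use $J_T(\mathcal A)\le C\alpha^*TW^2$. ∎

## 5 Proofs of the lower bounds

Both proofs first compare policies under a spectral measure. The next lemma, proved in Appendix C, converts such a measure into one bounded sequence.

Let $n=1$, and consider disturbances $w_t=\bar w s_t$ with $\|\bar w\|\le2$ and $s_t\in\mathbb R$. Let $\nu$ be a conjugation-invariant probability measure on the unit circle. For a stable linear policy $\pi$, let $S_\pi$ be the filter from $s$ to $v$. Put
$$\bar J(\pi)=\int\|S_\pi\|^2\,d\nu,\qquad\|S\|_\sharp=\sum_{j\ge0}(1+j)^3\|S_j\| .$$

**Lemma 8.** Suppose $\int|g|^2d\nu\ge\iota\|g\|_2^2$ for all polynomials $g$ of degree at most $H$, where $\iota>0$. For every $T$ there is a sequence with $|s_t|\le\sqrt2$ such that:

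- (a) $|J_T(\pi)/T-\bar J(\pi)|\le C_0T^{-1/4}\|S_\pi\|_\sharp^2$ for every stable linear policy $\pi$;
- (b) $\min_{\mathcal M_H}J_T/T\ge\min_{\mathcal M_H}\bar J-CH^7\iota^{-1}T^{-1/4}$.

The hypothesis holds for some $\iota>0$ whenever $\nu$ has infinite support.

### 5.1 Proof of Theorem 3

The disturbance will have narrow gaps in its spectrum. A rational filter of order $k$ gains about $k\eta$ from a gap of width $\eta$, whereas a polynomial of degree $H$ gains only about $H\eta^2$.

**Reduction to filters.** Take $\bar w=1$. For a stable linear policy, write $w+2u=f(z)w$, so that $f(0)=1$. Since $x=z(u+w)$,
$$\bar J=\frac12+\frac12\int|f|^2\,d\nu. \tag{8}$$
For a DAC policy, $f=g/(1-\mathbb Kz)$ with $\deg g\le H$ and $g(0)=1$.

Choose
$$k=\min\left\{\left\lfloor\tfrac{d-1}4\right\rfloor,\lfloor\log_5\Lambda\rfloor\right\},\qquad \ell=2\left\lfloor\tfrac{d-1}{4k}\right\rfloor,\qquad\eta=\min\left\{\frac{k\ell}{10H},\frac1k\right\}.$$
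Then $k\ge1$, the integer $\ell\ge2$ is even, and $(d-1)/4\le k\ell\le(d-1)/2$.

**The measure.** Let $\rho^2=(1+5\eta^2)^{-1}$. Draw $\psi$ uniformly from $[0,2\pi]$, and define $\vartheta\in[0,\pi]$ by $\cos^2(\vartheta/2)=\rho^2\cos^2(\psi/2)$. Let $\zeta=e^{\pm i\vartheta}$ with a fair random sign. Let $\nu$ be the law of a uniformly chosen solution $z$ of $z^\ell=-\zeta$.

Define $\mathcal U(\lambda)=\mathbb E\log|1+\lambda\zeta|$. Averaging over the sign gives
$$2\,\mathcal U(\lambda)=\mathbb E\log|1+\lambda^2+2\lambda\cos\vartheta|,\qquad 2\cos\vartheta=\rho^2(e^{i\psi}+e^{-i\psi})+2\rho^2-2 .$$
Jensen's formula in the variable $e^{i\psi}$ gives $2\,\mathcal U(\lambda)\ge\log(|\lambda|\rho^2)$. Thus $\mathcal U(\lambda)\ge\log\rho$ for $|\lambda|\ge1$. Inside the disk, $\mathcal U$ is the Poisson average of its boundary values, so this bound holds for all $\lambda\in\mathbb C$.

For $\lambda\in[0,1]$, the inequality $\cos\vartheta\le\cos\psi$ gives
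$$2\,\mathcal U(\lambda)\le\mathbb E\log|1+\lambda e^{i\psi}|^2=0 .$$

**DAC policies.** Averaging over the $\ell$ solutions $z$ shows that $\int\log|1-\lambda z|\,d\nu=\mathcal U(\lambda^\ell)/\ell$. Write $g=\prod_{j=1}^H(1-\lambda_jz)$, and note that $\mathbb K^\ell\in[0,1)$. By Jensen's inequality, every DAC policy satisfies
$$\int|f|^2d\nu\ge\exp\int\log|f|^2d\nu\ge\rho^{2H/\ell}\ge e^{-5\eta^2H/\ell}\ge e^{-k\eta/2}. \tag{9}$$

**The comparator.** Let
$$\phi(\sigma)=\frac{\sigma^2+2\sigma+4}{\sigma^2+\sigma+1},\qquad\sigma(z)=\frac{1+z^\ell}{\eta(1-z^\ell)},\qquad f(z)=\left(\frac{\phi(\sigma(z))}{\phi(1/\eta)}\right)^k .$$
The map $\sigma$ sends the disk into the right half-plane, where $\phi$ is bounded. So $f$ is stable, has degree at most $2k\ell$, and satisfies $f(0)=1$.

For real $\omega$,
$$|\phi(i\omega)|^2=1+\frac{15-3\omega^2}{1-\omega^2+\omega^4}.$$
This is always at most $21$, and it is at most $1$ when $\omega^2\ge5$. Also $\phi(1/\eta)\ge1+\eta$, because $\eta\le1$. On the support of $\nu$, we have $|\sigma|^2=\tan^2(\vartheta/2)/\eta^2\ge5$. It follows that
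$$\|f\|_\infty\le5^k,\qquad\int|f|^2d\nu\le(1+\eta)^{-2k}\le e^{-k\eta}. \tag{10}$$

Let $\mathcal C$ be the strictly causal policy $u=\frac12(f-1)w$. Its order is at most $2k\ell+1\le d$. Its squared gain is $(1+\|f\|_\infty^2)/2\le\Lambda^2$.

Since $k\eta\le1$, (8)–(10) give
$$\min_{\mathcal M_H}\bar J-\bar J(\mathcal C)\ge\frac{e^{-k\eta/2}-e^{-k\eta}}2\ge\frac{k\eta}{4e}=\frac1{4e}\min\left\{\frac{k^2\ell}{10H},1\right\}.$$
Finally, $k^2\ell\ge c_0d\min\{d,\log\Lambda\}$. Apply Lemma 8 with $T$ large, and scale the sequence by $W/\sqrt2$. ∎

### 5.2 Proof of Theorem 4

We construct a system whose competitive policy behaves like the offline optimum in a very narrow band around $z=-1$. A short filter cannot do this without losing at other frequencies.

**The system.** Set $K_0=H+2+4/\gamma$ and
$$\epsilon=\frac1{2(K_0+1)},\qquad a=1-\epsilon,\qquad b=\frac{\epsilon}{\sqrt a},\qquad\tau=\frac1{\sqrt{1+b^2}},$$
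$$\theta=1+\frac1\tau,\qquad\delta=\frac\epsilon\theta,\qquad\varsigma=1+\delta^2,\qquad\mu=\varsigma\left(\frac1\tau-1\right).$$
Then $\delta\le1/8$, $2\le\theta\le3$ and $\epsilon^2/3\le\mu\le\epsilon^2$. Take
$$A=\begin{bmatrix}\delta&0\\ \varsigma&0\end{bmatrix},\qquad B=\begin{bmatrix}1\\ \delta\end{bmatrix},\qquad Q=\begin{bmatrix}\mu&0\\0&1\end{bmatrix}.$$
Since $A^k=\delta^{k-1}A$ for $k\ge1$, property 1 holds.

**The cost at one frequency.** Write $w=(\delta\omega_1+\omega_2,\ \varsigma\omega_1)$. Put $q=u+\delta x^{(1)}$ and $X=q+\delta\omega_1+\omega_2$. The dynamics become
$$x^{(1)}=zX,\qquad x^{(2)}=z\big[(zX+\omega_1)+\delta(X-\omega_2)\big],\qquad u=(X-\omega_2)-\delta(zX+\omega_1).$$
For $|z|=1$, the cost is therefore $\mu|X|^2+\varsigma|zX+\omega_1|^2+\varsigma|X-\omega_2|^2$. Completing the square in $X$ turns this into
$$\frac\varsigma\theta\left(|\mathcal E|^2+\frac{|\hat\omega_1|^2+|\hat\omega_2|^2}{\tau}\right), \tag{11}$$
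where
$$\mathcal E=\theta zq+(1+\epsilon z)\omega_1+\tau^{-1}z\omega_2,\qquad\hat\omega_1=\omega_1+\tau z\omega_2,\qquad\hat\omega_2=\sqrt{1-\tau^2}\,\omega_2 .$$
The offline optimum sets $\mathcal E=0$.

**The competitive policy.** The map $\omega\mapsto\hat\omega$ is causal and has a causal inverse. So stable, strictly causal, linear time-invariant policies correspond exactly to representations $\mathcal E=f_1\hat\omega_1+f_2\hat\omega_2$ with bounded analytic functions
$$f_1=1+\epsilon z+O(z^2),\qquad f_2=bz+O(z^2).$$
By (11), the competitive ratio of such a policy is $1+\tau\sup_{|z|=1}(|f_1|^2+|f_2|^2)$.

We minimize this by the classical Carathéodory–Fejér argument. We have $(1+az)f_1=1+z+O(z^2)$ and $(1+az)f_2=bz+O(z^2)$. Parseval's identity gives
$$(1+a^2)\sup_{|z|=1}(|f_1|^2+|f_2|^2)\ge2+b^2=\frac{1+a^2}a .$$
Equality forces all higher coefficients to vanish, that is,
$$f_1=\frac{1+z}{1+az},\qquad f_2=\frac{bz}{1+az}. \tag{12}$$
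This pair does attain equality, because $|1+z|^2+b^2=|1+az|^2/a$ on the circle.

Hence (12) is the unique optimal linear time-invariant policy. By Section 2.3 it is $\mathcal A$, and $\alpha^*=1+\tau/a\le3$. Its closed loop has the eigenvalue $-a$, which proves property 2.

**The gap.** Take $\omega_2=0$, so that $\bar w=(\delta,\varsigma)$. Let $\nu$ be the equal mixture of the uniform measure and the point mass at $-1$. By (11),
$$\bar J=\frac{\varsigma}{\theta\tau}+\frac{\varsigma}{2\theta}\big(\|f_1\|_2^2+|f_1(-1)|^2\big).$$
For $\mathcal A$, we have $f_1(-1)=0$ and $\|f_1\|_2^2=1+\epsilon^2/(1-a^2)\le1+\epsilon$.

Now consider a DAC policy. Let $\lambda_1,\lambda_2$ be the eigenvalues of $A+B\mathbb K$, so that $|\lambda_j|\le1-\gamma$. By Cramer's rule, $h=f_1-1$ is a polynomial of degree at most $H+3$ divided by $(1-\lambda_1z)(1-\lambda_2z)$. The space of such functions has the orthonormal basis
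$$1,\ z,\ \dots,\ z^{H+1},\qquad z^{H+2}\frac{\sqrt{1-|\lambda_1|^2}}{1-\lambda_1z},\qquad z^{H+2}\,\frac{z-\bar\lambda_1}{1-\lambda_1z}\,\frac{\sqrt{1-|\lambda_2|^2}}{1-\lambda_2z}.$$
At $z=-1$, each of the last two functions has squared modulus at most $2/\gamma$. By Cauchy–Schwarz, $|h(-1)|^2\le K_0\|h\|_2^2$. Since $h(0)=0$,
$$\|f_1\|_2^2+|f_1(-1)|^2\ge1+\frac{|h(-1)|^2}{K_0}+|1+h(-1)|^2\ge1+\frac1{K_0+1}=1+2\epsilon .$$
Thus $\min_{\mathcal M_H}\bar J-\bar J(\mathcal A)\ge\epsilon/6$.

Lemma 8 applies with $\iota=1/2$, and (12) gives $\|S_{\mathcal A}\|_\sharp\le C_0\epsilon^{-4}$. Its two error terms sum to at most $\epsilon/12$ once $T\ge\operatorname{poly}(H,\kappa,1/\gamma)$. Scaling the sequence by $W/2$ proves property 3. ∎

## 6 Conclusions, open problems and limitations

DAC policies can compete with a linear policy that has no stability margin. The price of memory $H$ is $\Theta(\min\{1,d^2/H\})$ per step, and the optimal competitive policy already forces the rate $1/H$.

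For bounded gain and large $d$, a factor of up to $\log H$ separates Theorems 1 and 3, and we leave it open. Theorem 1 relies on a fixed quadratic cost, and Theorem 5 assumes a known system.

The system in Theorem 4 depends on $H$, as is usual for uniform lower bounds, and its state cost is ill-conditioned. That theorem concerns the gap to the competitive *policy*. It does not bound the additive term needed for the competitive *ratio* alone, which is a weaker requirement. Both lower bounds concern the DAC class and do not restrict learners that use other policies. In particular, we do not claim that the $\sqrt T$ rate of Theorem 5 is optimal.

## A Appendix layout

Appendix B proves the two lemmas used for Theorem 1. Appendix C proves Lemma 8. Appendix D describes the algorithm and proves Theorem 5.

## B Proofs of the lemmas for Theorem 1

*Proof of Lemma 6.* We give one construction for each of the two possible values of $\Delta$.

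**Case $\Delta=d^2/H$.** Let $h=\lfloor H/d\rfloor+1\ge2$, and put $\mathcal F(\vartheta)=|h^{-1}\sum_{j=0}^{h-1}e^{ij\vartheta}|^2$. By the Fejér–Riesz theorem, there is a real polynomial $p_0$ of degree at most $h-1$, with no zeros in the open disk, such that $|p_0(e^{i\vartheta})|^2=1-\mathcal F(\vartheta)$ and $p_0(0)>0$. In particular, $\|p_0\|_\infty\le1$ and $p_0(1)=0$.

For $|\vartheta|\le\pi/h$,
$$1-\mathcal F(\vartheta)=h^{-2}\sum_{j,k}\big(1-\cos(j-k)\vartheta\big)\ge\frac{h^2\vartheta^2}{4\pi^2}.$$
For $\pi/h\le|\vartheta|\le\pi$, we have $\mathcal F\le(h\sin(\pi/2h))^{-2}\le1/2$, and hence $-\log(1-\mathcal F)\le2\mathcal F$. Since $\int_{-\pi}^\pi\mathcal F=2\pi/h$,
$$\log p_0(0)=\frac1{4\pi}\int_{-\pi}^\pi\log(1-\mathcal F)\ge-\frac{C_0}h .$$

Let $\lambda_1,\dots,\lambda_d$ be the eigenvalues of $F$, and set $p(z)=\prod_jp_0(\lambda_jz)$. This polynomial is real. It satisfies $\|p\|_\infty\le1$ and $1-p(0)\le C_0d/h\le C_0d^2/H$.

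Each $p_0(\lambda_jz)/(1-\lambda_jz)$ is a polynomial of degree at most $h-2$. By Cramer's rule, $U=p\Phi$ is a polynomial of degree at most $d(h-2)+d\le H$, and $U(0)=0$.

**Case $\Delta=d\log(2\Lambda H)/H$.** Let $\mathcal V\subseteq\mathbb R^H$ be spanned by the sequences $((F^i)_{ab})_{i=0}^{H-1}$, one for each matrix entry $(a,b)$. By Cayley–Hamilton, $\dim\mathcal V\le d$.

Let $\Pi$ be the orthogonal projection onto $\mathcal V$, and let $\lambda=1/(\Lambda H^2)$. Factor
$$I-(1-\lambda^2)\Pi=\Gamma^\top\Gamma,$$
with $\Gamma$ lower triangular and with positive diagonal. Then $\|\Gamma\|\le1$ and $\det\Gamma\ge\lambda^d$. Also $\|\Gamma a\|=\lambda\|a\|$ for every $a$ in the complex span of $\mathcal V$.

Let $\Phi^{(j)}$ be the Taylor polynomial of $\Phi$ of degree $j$. Define
$$p(z)=\frac1H\sum_{0\le j\le i<H}\Gamma_{ij}z^{i-j},\qquad U(z)=\frac1H\sum_{0\le j\le i<H}\Gamma_{ij}z^{i-j}\Phi^{(j)}(z).$$
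Both have degree less than $H$, and $U(0)=0$.

On the circle, $p(z)=\varphi^*\Gamma\varphi$ for the unit vector with entries $\varphi_j=z^{-j}/\sqrt H$. Hence $\|p\|_\infty\le1$. The AM–GM inequality gives
$$p(0)\ge\lambda^{d/H}\ge1-\frac{2d\log(2\Lambda H)}H .$$

It remains to bound $p\Phi-U$. Put
$$R_j(z)=z^{-j}\big(\Phi(z)-\Phi^{(j)}(z)\big)=EF^j\,z(I-zF)^{-1}G .$$
Every coefficient of $\Phi$ has norm at most $\Lambda$, so the maximum principle gives $\|R_j\|_\infty\le H\Lambda$ for $j<H$.

Fix $|z|<1$ and a unit vector $a$. Each coordinate of $j\mapsto R_j(z)a$ lies in the complex span of $\mathcal V$. By Cauchy–Schwarz,
$$\|(p\Phi-U)(z)a\|=\frac1H\Big\|\sum_iz^i\sum_j\Gamma_{ij}R_j(z)a\Big\|\le\frac\lambda{\sqrt H}\Big(\sum_j\|R_j(z)a\|^2\Big)^{1/2}\le\lambda H\Lambda=\frac1H. \qquad∎$$

For the next proof, we recall standard facts about the linear-quadratic regulator. Let $P$ be the stabilizing solution of the Riccati equation, and put
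$$\Omega=I+B^\top PB,\qquad K_*=-\Omega^{-1}B^\top PA,\qquad A_*=A+BK_* .$$
Comparison with $\mathbb K$ gives $\|P\|\le C$, and hence $\|K_*\|\le C$. By (2), the matrix $X=\sum_k(A_*^k)^\top A_*^k$ satisfies $I\preceq X\preceq CI$. Since $A_*^\top XA_*=X-I$, we obtain $\|A_*^k\|\le C\varrho^k$ with $\varrho=1-1/C$.

For a finitely supported $w$ and any $t\in\mathbb Z$, define
$$g_t=\sum_{j\ge0}(A_*^\top)^jPw_{t+j},\qquad q_t^\circ=-\Omega^{-1}B^\top g_t,\qquad V_t(x)=x^\top Px+2x^\top A_*^\top g_t .$$
The Riccati equation reads $c(x,K_*x+q)+\|A_*x+Bq\|_P^2=\|x\|_P^2+\|q\|_\Omega^2$. Combine it with $g_t=Pw_t+A_*^\top g_{t+1}$. Along every trajectory, this gives
$$c(x_t,u_t)+V_{t+1}(x_{t+1})-V_t(x_t)=\|u_t-K_*x_t-q_t^\circ\|_\Omega^2+\text{(a term depending only on $w$ and $t$)}. \tag{13}$$

*Proof of Lemma 7.* By (2), $\|x_T^*\|^2+\|u_T^*\|^2\le CTW^2$. So the modified sequence satisfies $\|w\|_T^2\le CTW^2$.

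For this sequence, $(x^*,u^*)$ extended by zeros has infinite-horizon cost $OPT_T$. It is therefore optimal among all trajectories with $x_1=0$. Summing (13) over $t\ge1$ shows that $u_t^*=K_*x_t^*+q_t^\circ$ for all $t\ge1$.

Define the two-sided sequences
$$x^\circ=z(I-zA_*)^{-1}(Bq^\circ+w),\qquad Yw=(K_*-\mathbb K)x^\circ+q^\circ .$$
The norm $\sum_k(1+|k|)\|\cdot\|$ is submultiplicative, so the decay of $A_*^k$ gives the stated bound on $Y$.

We have $\|g_1\|\le CW(1+\varrho^{T-1}\sqrt T)\le CW$, and $g_t=(A_*^\top)^{1-t}g_1$ for $t\le1$. Hence $\|q_t^\circ\|,\|x_t^\circ\|\le CW\varrho^{1-t}$ for $t\le1$. Finally, $r_t=-(Yw)_t$ for $t\le0$, and $r_t=-(K_*-\mathbb K)A_*^{t-1}x_1^\circ$ for $t\ge1$. Both parts have total norm at most $CW$. ∎

## C From spectral measures to bounded sequences

*Proof of Lemma 8.* Split time into blocks of length $\lceil\sqrt T\rceil$. Independently on each block, draw $e^{i\vartheta}$ from $\nu$ and a uniform phase $\varphi$, and set $s_t=\sqrt2\cos(\vartheta t+\varphi)$. Set $s_t=0$ for $t\le0$. For $j,k\ge0$, let
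$$e_{jk}=\frac1T\sum_{t=1}^Ts_{t-j}s_{t-k}-\int z^{j-k}\,d\nu .$$

For all but $C_0(j+k)\sqrt T$ values of $t$, the two indices are positive and lie in the same block. The corresponding terms have mean $\int z^{j-k}d\nu$. Their block sums are independent and bounded by $C_0\sqrt T$. Hence $\mathbb E|e_{jk}|\le C_0(1+j+k)T^{-1/4}$.

It follows that some realization satisfies
$$\sum_{j,k}\frac{|e_{jk}|}{(1+j)^3(1+k)^3}\le C_0T^{-1/4}.$$
Since $J_T(\pi)/T-\bar J(\pi)=\sum_{j,k}\langle(S_\pi)_j,(S_\pi)_k\rangle e_{jk}$, this proves (a).

For a DAC policy, $S_\pi=S_{\mathbb K}+Ng$ with $g=\sum_iM^{[i-1]}\bar w\,z^i$. Therefore $\|S_\pi\|_\sharp^2\le CH^7(1+\|g\|_2^2)$.

The identity preceding (2), read at one frequency with $w=0$, gives $\|x\|\le C\|v\|$ and hence $|y|\le C\|v\|$. Thus $\|N(z)\|\ge1/C$ on the circle, and
$$\iota\|g\|_2^2\le\int|g|^2d\nu\le C\big(1+\bar J(\pi)\big).$$
By (a), $J_T(\pi)/T\ge\bar J(\pi)-\varepsilon(1+\bar J(\pi))$, where $\varepsilon=CH^7\iota^{-1}T^{-1/4}$.

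If $\varepsilon\le1$, the right side is nondecreasing in $\bar J(\pi)$, and (b) follows from $\min_{\mathcal M_H}\bar J\le\bar J(\mathbb K)\le C$. If $\varepsilon>1$, then (b) follows from $J_T\ge0$ after enlarging $C$. ∎

## D Proof of Theorem 5

We follow the reduction to delayed regression of [FS20], with a much longer memory.

We use the guarantee of the Vovk–Azoury–Warmuth forecaster [CL06, Theorem 11.8], with rescaled features. Suppose the features satisfy $\phi_t\in\mathbb R^{D_0}$ and $\|\phi_t\|\le X_0$, the labels satisfy $|b_t|\le Y_0$, and the regularizer is $\lambda$. On every prefix of length at most $T$, its total square loss exceeds that of any linear predictor $\theta$ by at most
$$\lambda\|\theta\|^2+D_0Y_0^2\log\left(1+\frac{TX_0^2}{D_0\lambda}\right). \tag{14}$$

**The algorithm.** Let $H=\min\{T,\lceil\sqrt{dT/(mn)}\rceil\}$ and $h=\lceil C\log 2T\rceil$. Set $w_t=0$ for $t>T$, and define
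$$\phi_t=(w_{t-1},\dots,w_{t-H}),\qquad b_t=-\Omega^{-1/2}B^\top\sum_{j=0}^{h-1}(A_*^\top)^jPw_{t+j}.$$
Then $\|b_t\|\le Y_0=CW$ and $\|b_t-\Omega^{1/2}q_t^\circ\|\le W/T$. The label $b_t$ is known by time $t+h$.

Run one forecaster with $\lambda=W^2/\Lambda^2$ for each of the $n$ coordinates and each residue class of $t$ modulo $h$. Project the vector of forecasts onto the ball of radius $Y_0$, and call the result $\hat b_t$. Play
$$u_t=K_*x_t+\Omega^{-1/2}\hat b_t .$$
This takes polynomially many arithmetic operations. All states and controls have norm at most $CW$. We may therefore assume $mn/T\le d\le T$, since otherwise $R_T$ exceeds the algorithm's entire cost.

**Analysis.** Fix $w$ and $\mathcal C\in\mathcal L(d,\Lambda)$. The feedback $K_*$ satisfies Assumption P with constants polynomial in $\kappa,\beta,1/\gamma$. Apply Theorem 1 with this base, and let $\pi$ be the better of the two policies in (5). Then
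$$J_T(\pi)\le J_T(\mathcal C)+C\Delta TW^2,\qquad J_T(\pi)\le CTW^2,\qquad\|M^{[i]}\|\le C\Lambda .$$

By (2), $\sum_{t\le T+1}\|x_t^\pi\|^2\le CTW^2$. So some $T'\in(T-\sqrt T,T]$ has $\|x^\pi_{T'+1}\|^2\le C\sqrt TW^2$.

Let $q_t^\pi=u_t^\pi-K_*x_t^\pi$, which is a fixed linear function of $\phi_t$. Each coordinate of $\Omega^{1/2}q_t^\pi$ is given by a predictor of squared norm at most $CH\Lambda^2$. Projection does not increase the loss. Summing (14) over the $nh$ forecasters gives
$$\sum_{t\le T'}\|\hat b_t-b_t\|^2\le\sum_{t\le T'}\|\Omega^{1/2}q_t^\pi-b_t\|^2+CW^2mnH\log^2(2\Lambda T).$$
Both sums are at most $CTW^2$. Replacing $b_t$ by $\Omega^{1/2}q_t^\circ$ therefore changes each of them by at most $CW^2$.

Now sum (13) up to $T'$ for the algorithm and for $\pi$, and subtract. The terminal values $V_{T'+1}$ contribute at most $C\sqrt TW^2$. The algorithm's remaining $T-T'$ steps cost at most $C\sqrt TW^2$. Thus
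$$J_T(\mathrm{alg})\le J_T(\mathcal C)+CW^2\left(mnH\log^2(2\Lambda T)+\frac{dT\log(2\Lambda H)}H+\sqrt T\right).$$
The choice of $H$ gives the regret bound. The competitive guarantee follows by taking $\mathcal C=\mathcal A$ and applying Corollary 2. ∎
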